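\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{bm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textit{Proof:}}{\hfill$\square$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{Minimax-Optimal Regret in Decentralized Multi-Player Episodic MDPs with Full Information Asymmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider cooperating players who learn an episodic tabular Markov decision process (MDP) while seeing neither each other's actions nor each other's rewards. Let $H$ be the horizon, $S$ the number of states, $A$ the number of joint actions and $T=KH$ the number of steps. Xu, Bi and Chang state a regret bound of order $T^{2/3}$ for this problem, and a bound of $\tilde O(\sqrt{H^4SAT})$ when either actions or rewards are shared. We give a deterministic polynomial-time protocol with regret $\tilde O(\sqrt{H^2SAT})$ when neither is shared. The bound holds for every $T$, has no additive burn-in term, and matches the lower bound for a centralized learner up to logarithmic factors. It follows from a stronger statement: for all $\epsilon>0$ at once, only $\tilde O(H^3SA/\epsilon^2)$ episodes are more than $\epsilon$ from optimal. The same protocol therefore has polylogarithmic regret on each fixed MDP, even if the optimal policy is not unique. It needs no communication channel and no shared randomness.
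\end{abstract}

\begin{IEEEkeywords}
multi-player reinforcement learning, information asymmetry, minimax regret, implicit communication, decentralized learning
\end{IEEEkeywords}

\section{Introduction}

Robots in a team, or transmitters in a network, often control one system while measuring its performance through separate noisy sensors. If they also cannot see each other's actions, a disagreement about what to do is hard to notice, and it corrupts the data from which they learn.

Chang, Jafarnia-Jahromi and Jain \cite{chang2021} formalized this situation for bandits. Xu, Bi and Chang \cite{xu2026} carried it to episodic MDPs in three versions: hidden actions with a common reward (Problem~A), visible actions with independent rewards (Problem~B), and hidden actions with independent rewards (Problem~C). For A and B they obtain the $\tilde O(\sqrt{H^4SAT})$ rate of optimistic Q-learning \cite{jin2018}. For C they state the bound $\tilde O(H(SA)^{1/3}T^{2/3})$ and ask whether the right order is $\sqrt T$ or $T^{2/3}$.

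A single agent can achieve $\tilde O(\sqrt{H^2SAT})$ for every $T$ \cite{zhang2024}, and this is optimal \cite{domingues2021}. We show that the players in Problem~C can do the same.

Our starting point is that players who follow a commonly known policy already share their transition data. Only $\tilde O(SAH)$ bits about rewards are missing. A player can broadcast these bits by switching between two policies whose effects the others can tell apart. The main difficulty is to find such a pair, with no means of communication yet available, within the optimal number of episodes.

\paragraph{Our Contributions}
\begin{itemize}
\item For Problem~C, the protocol \texttt{mSignal} has regret $\tilde O(\sqrt{H^2SAT})$ for every $T$ (Theorem~\ref{thm:main}). This determines the minimax dependence on $H$, $S$, $A$ and $T$ up to logarithms. The protocol also applies to Problems~A and~B, where it saves a factor $H$ over \cite{xu2026}, up to logarithms.
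\item The same theorem bounds the number of $\epsilon$-suboptimal episodes at all scales simultaneously. This gives polylogarithmic regret on every fixed instance, with no knowledge of gaps.
\item The main tool is a dichotomy (Lemma~\ref{lem:propose}). Either round-robin exploration gathers enough data to plan at the optimal rate, or its failure to do so lets one player signal through the state sequence, fast enough to run a centralized learner.
\end{itemize}

\paragraph{Role of $M$}
The worst-case regret bound carries a factor $M$, the number of players. Since $M\le\log_2A$, this factor is logarithmic. On a fixed instance it multiplies only a term that is polylogarithmic in $T$.

\paragraph{Organization}
Section~\ref{sec:prelim} gives the model and Section~\ref{sec:results} the theorem. Section~\ref{sec:protocol} builds the protocol, and Section~\ref{sec:aux} derives the theorem from its parts. Sections~\ref{sec:compare}--\ref{sec:related} discuss the result and earlier work. The Appendix contains the remaining proofs.

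\section{Preliminaries}\label{sec:prelim}

\subsection{Multi-Player Episodic MDP Model}

There are $M$ players and a state set $\mathcal S$ of size $S$. Player $i$ has an action set $\mathcal A_i$. Players with a single action can be ignored, so we assume $|\mathcal A_i|\ge2$. We write $A=\prod_i|\mathcal A_i|$ for the number of joint actions $\bm a$. There are $K$ episodes of $H$ steps, and $T=KH$. As in the model of \cite{xu2026}, episodes begin in a fixed state, here called $x_1$.

A \emph{triple} $z=(h,x,\bm a)$ consists of a step, a state and a joint action. There are $Z=SAH$ triples. When $z$ is played, the environment draws $(x',R^1,\dots,R^M)$ from an unknown law that depends only on $z$, independently of the past. The next state $x'$ has law $P_z$. Each reward $R^i$ lies in $[0,1]$ and has mean $r_z$. We write $P_zf$ and $\Var_z(f)$ for the mean and variance of $f(x')$.

\subsection{Value Functions and Regret}

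All policies are deterministic and Markov. A joint policy $\pi$ has one component for each player. Its value $V^\pi$ is the expected total reward of an episode, and $V^*=\max_\pi V^\pi$. Before episode $k$ each player chooses its own component, and together these form $\pi_k$. We study
\begin{align*}
R_T&=\sum_{k=1}^K(V^*-V^{\pi_k}),\\
\mathcal N_\epsilon&=\#\{k\le K:V^*-V^{\pi_k}>\epsilon\}.
\end{align*}
The \emph{range} is $\rho=V^*-\min_\pi V^\pi$. If $\rho=0$ there is no regret, so we assume $\rho>0$. The \emph{gap} $\Delta$ is the least positive value of $V^*-V^\pi$. The players know neither $\rho$ nor $\Delta$.

\subsection{Information Asymmetry Models}

Player $i$ observes the states, its own actions and its own rewards $R^i$, and nothing else. The players know $\mathcal S$, the action sets, $H$ and $K$, and they fix a protocol in advance.

We assume nothing about the dependence among $R^1,\dots,R^M$. Problem~C is the case of independent copies. Problem~A is the case $R^1=\dots=R^M$. Problem~B reduces to Problem~C if the players ignore the actions they see.

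\subsection{Conventions}

Fix a failure probability $p\in(0,1)$, and put
\[
\iota=C_0\log(2SAT/p),\qquad J=\lfloor\log_2K\rfloor+1,
\]
where $C_0$ is a large absolute constant. Then $M$, $J$ and $\log(K+1)$ are all at most $\iota$. Ties are broken lexicographically.

Each call of a subroutine collects its own samples. A claim about a call holds \emph{w.h.p.} if, given everything before the call, it fails with probability at most $(2SAT)^ce^{-\iota}$, for an absolute constant $c$ that does not depend on $C_0$. The protocol makes $O(K)$ calls. For large enough $C_0$, all such claims therefore hold together with probability at least $1-p$.

Play stops after episode $K$, even in the middle of a call. Bounds on numbers of episodes also apply to an interrupted call, but nothing is claimed about its output.

\section{Main Results}\label{sec:results}

\begin{theorem}\label{thm:main}
The protocol \texttt{mSignal} (Algorithm~\ref{alg:main}) is deterministic and uses a number of arithmetic operations polynomial in $S,A,H,K,\iota$. There is an absolute constant $C$ such that for every MDP, every $K\ge1$ and every $p\in(0,1)$, with probability at least $1-p$,
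\begin{equation}\label{eq:mistakes}
\mathcal N_\epsilon\le \frac{CM^2H^3SA\,\iota^3}{\epsilon^2}\qquad\text{for all }\epsilon>0.
\end{equation}
On the same event,
\begin{align}
R_T&\le CM\sqrt{H^2SAT\iota^3},\label{eq:minimax}\\
R_T&\le CM^2H^3SA\,\iota^3/\Delta,\label{eq:gap}\\
R_T&\le C\sqrt{H^2SAT\iota^3}+CM^2H^3SA\,\iota^3/\rho.\label{eq:additive}
\end{align}
\end{theorem}

\begin{remark}[Optimality]\label{rem:lower}
Domingues et al.\ \cite{domingues2021} prove the following. Suppose that $S\ge6$, $A\ge2$, $S=3+(A^d-1)/(A-1)$ for an integer $d\le H/3$, and $K\ge HSA$. Then every single-agent algorithm has expected regret at least $\sqrt{H^3SAK}/(48\sqrt6)$ on some MDP with a fixed initial state and deterministic rewards. On such an MDP one agent can simulate the whole team, so the bound applies to Problems~A, B and~C.

With $p=1/(2K)$, \eqref{eq:minimax} matches this bound in expectation up to logarithmic factors. The condition $K\ge HSA$ covers the whole range in which $\sqrt{H^2SAT}$ is below the trivial bound $T$.
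\end{remark}

\section{Problem C: The Protocol}\label{sec:protocol}

\subsection{Scores}

A \emph{score} is a number in $[0,1]$ that each player computes from its view of an episode, and whose mean $u(\pi)$ is the same for all players. We use two scores.
\begin{itemize}
\item The \emph{return score} of player $i$ is $H^{-1}\sum_hR^i_h$. Its mean is $v(\pi)=V^\pi/H$.
\item Given commonly known numbers $q_h(x)\in[0,1]$, the \emph{novelty score} is $1-\prod_{h=1}^H(1-q_h(x_h))$. Its mean is denoted by $U(\pi)$. It depends only on states, so all players see the same realization.
\end{itemize}
In both cases $u(\pi)=u_1^\pi(x_1)$, where $u^\pi_{H+1}=0$ and
\begin{equation}\label{eq:bellman}
u_h^\pi(x)=g_z+\gamma_h(x)P_zu^\pi_{h+1},\quad z=(h,x,\pi_h(x)).
\end{equation}
For the return score, $g_z=r_z/H$ and $\gamma_h(x)=1$. For the novelty score, $g_z=q_h(x)$ and $\gamma_h(x)=1-q_h(x)$. All the functions $u_h^\pi$ take values in $[0,1]$. A star denotes the maximum over policies, as in $u_h^*$, $u^*$, $v^*$ and $U^*$.

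To \emph{measure $\pi$ at resolution $\kappa$}, the team plays $\pi$ for
\[
m(\kappa)=\lceil256\iota/\kappa^2\rceil
\]
episodes, and each player records the square root of its average score. By Lemma~\ref{lem:conc}(b) below, w.h.p.\ every record is within $\kappa/8$ of $\sqrt{u(\pi)}$.

\subsection{Algorithm: \texttt{mLink}}

Let $\pi$ and $\pi'$ agree except possibly in the component of one player, the \emph{speaker}. To \emph{send a bit} over $(\pi,\pi')$, the team makes two measurements at resolution $\kappa$. The first uses $\pi$. In the second, the speaker keeps its component for the bit $0$ and switches to that of $\pi'$ for the bit $1$. The other players act in the same way in both cases. Each of them reads $1$ if its two records differ by more than $\kappa/2$, and $0$ otherwise.

\begin{definition}[Link]
Such a pair is a \emph{$\kappa$-link} if $|\sqrt{u(\pi)}-\sqrt{u(\pi')}|\ge\kappa$.
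\end{definition}

W.h.p.\ a $0$ is read correctly over \emph{any} pair, because the records differ by at most $\kappa/4$. Over a $\kappa$-link a $1$ is also read correctly, because they differ by at least $3\kappa/4$. Each player needs to know only its own components. Algorithm~\ref{alg:link} lets a player send $1$ only after it has checked that it will be heard.

\begin{algorithm}[t]
\caption{\texttt{mLink}$(\pi,\pi',\kappa)$, for a given score}\label{alg:link}
\begin{algorithmic}[1]
\STATE For $j=0,\dots,M$, let $\pi^{(j)}$ follow $\pi'$ for players $1,\dots,j$ and $\pi$ for the rest. Measure each $\pi^{(j)}$ at resolution $\kappa$.
\FOR{$j=1,\dots,M$}
\STATE Player $j$ sets $b_j=1$ if its own records of $\pi^{(j-1)}$ and $\pi^{(j)}$ differ by at least $5\kappa/4$, and $b_j=0$ otherwise.
\STATE Player $j$ sends $b_j$ over $(\pi^{(j-1)},\pi^{(j)})$.
\ENDFOR
\STATE Return the first pair with $b_j=1$, or \textsc{fail} if there is none.
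\end{algorithmic}
\end{algorithm}

\begin{lemma}[Agreement]\label{lem:link}
\texttt{mLink} uses $(3M+1)m(\kappa)$ episodes. W.h.p.\ all players obtain the same output, any returned pair is a $\kappa$-link, and the output \textsc{fail} implies $|\sqrt{u(\pi)}-\sqrt{u(\pi')}|\le2M\kappa$.
\end{lemma}

\begin{proof}
Let $d_j=|\sqrt{u(\pi^{(j)})}-\sqrt{u(\pi^{(j-1)})}|$, and suppose that all records are accurate to $\kappa/8$. If $b_j=1$, then $d_j\ge\kappa$. Hence every $1$ travels over a $\kappa$-link, and all bits are read correctly. If $b_j=0$, then $d_j\le3\kappa/2$. Summing over $j$ gives the last claim.
\end{proof}

\subsection{Algorithm: \texttt{mOVI}}

The team maximizes a score by optimistic value iteration on shared statistics. We call the episodes in which it plays the resulting policy \emph{learning episodes}. Episodes spent sending bits do not enter the statistics.

Let $N_z$ count the visits to $z$ in learning episodes. The \emph{rounded count} $n_z$ is the largest power of two not exceeding $N_z$, or $0$ if $N_z=0$. Let $\hat P_z$ and $\widehat\Var_z$ be the mean and variance under the empirical law of the first $n_z$ successors of $z$. Define
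\[
G_z(f)=\min_{0<\lambda\le1/4}\Big\{\hat P_zf+\lambda\widehat\Var_z(f)+\frac{2\iota}{\lambda n_z}\Big\}.
\]

For the novelty score, $g_z$ is known and we put $\bar g_z=g_z$. For the return score, \texttt{mOVI} needs a link, which may be based on either score. Whenever $n_z$ changes, the speaker adds its first $n_z$ rewards at $z$, rounds the sum up to an integer $t_z$, and sends $t_z$ in $J$ bits. Everyone then sets
\begin{equation}\label{eq:gbar}
\bar g_z=\frac1H\Big(\sqrt{t_z/n_z}+2\sqrt{\iota/n_z}\Big)^2.
\end{equation}
As long as bits are read correctly, all players compute the same policy in Algorithm~\ref{alg:ovi}, and so they know which triples are visited.

\begin{algorithm}[t]
\caption{\texttt{mOVI}, for a given score}\label{alg:ovi}
\begin{algorithmic}[1]
\FOR{each learning episode}
\STATE Set $W_{H+1}=0$.
\FOR{$h=H,\dots,1$}
\STATE For each $z=(h,x,\bm a)$, set $Q_z=1$ if $n_z=0$, and otherwise $Q_z=\min\{1,\bar g_z+\gamma_h(x)G_z(W_{h+1})\}$.
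\STATE Set $W_h(x)=\max_{\bm a}Q_{(h,x,\bm a)}$ for each $x$.
\ENDFOR
\STATE Play the greedy policy for one episode. Update the counts, and for the return score send the new values $t_z$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Learning]\label{lem:ovi}
Let $C_1=10^4$. In at most $K$ learning episodes, \texttt{mOVI} uses at most $ZJ+1$ distinct policies and sends at most $ZJ^2$ bits. W.h.p., for every $\eta>0$, fewer than $C_1Z\iota^3/\eta^2$ learning episodes use a policy $\pi$ with $\sqrt{u^*}-\sqrt{u(\pi)}>\eta$.
\end{lemma}

\subsection{Algorithm: \texttt{mPropose}}

The next subroutine starts without a link. It lets one designated player learn a good joint policy, which the others need not learn.

The team first surveys the MDP by playing least-visited actions. It then uses a novelty score $U$ that rewards visits to poorly sampled states. Some survey policy has $U\le\eta^2$. If every policy has $U=O(\eta^2)$, the survey covers the MDP well enough for planning. Otherwise the team can change $U$ by enough to send one bit in $\tilde O(\eta^{-2})$ episodes. At that rate the $\tilde O(Z)$ bits needed by \texttt{mOVI} cost about as much as the survey itself.

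\begin{algorithm}[t]
\caption{\texttt{mPropose}$(i,\eta)$}\label{alg:propose}
\begin{algorithmic}[1]
\STATE Set $K'=\lceil C_1Z\iota^3/\eta^2\rceil$.
\STATE \textbf{Survey.} For $K'$ episodes, play at each $(h,x)$ a joint action with the least rounded count. Let $n_h(x)$ be the least rounded count at $(h,x)$ at the end.
\STATE Define the novelty score by $q_h(x)=\min\{1,4\iota/n_h(x)\}$, with $q_h(x)=1$ if $n_h(x)=0$.
\STATE Run \texttt{mOVI} on the novelty score for $K'$ episodes.
\STATE Measure the novelty score of each distinct policy used so far at resolution $\eta$. Let $\pi^{\rm lo}$ and $\pi^{\rm hi}$ have the smallest and largest records.
\STATE Run \texttt{mLink}$(\pi^{\rm lo},\pi^{\rm hi},\eta/M)$ on the novelty score.
\IF{it returns a link}
\STATE Using this link, run \texttt{mOVI} on the return score for $K'$ learning episodes.
\STATE Measure the return score of each distinct policy of those episodes at resolution $\eta$. Player $i$ outputs the one for which its own record is largest.
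\ELSE
\STATE Replay the sequence of $K'$ survey policies eight times.
\STATE Player $i$ outputs the greedy policy of \eqref{eq:plugin}.
\ENDIF
\end{algorithmic}
\end{algorithm}

In the second branch of Algorithm~\ref{alg:propose}, player $i$ plans as follows. It sets $\hat W_{H+1}=0$. Where $q_h(x)=1$, it sets $\hat W_h(x)=0$ and picks the first joint action. Elsewhere it sets
\begin{equation}\label{eq:plugin}
\hat Q_z=\frac{\hat r_z}{H}+\hat P_z\hat W_{h+1},\quad \hat W_h(x)=\max_{\bm a}\hat Q_{(h,x,\bm a)}.
\end{equation}
Here $\hat r_z$ and $\hat P_z$ are computed from its first $n_h(x)$ samples of $z$ in the replay. If there are too few samples, it outputs any policy.

\begin{lemma}[Coverage or a link]\label{lem:propose}
For $0<\eta\le1/4$, \texttt{mPropose}$(i,\eta)$ uses $O(M^2Z\iota^3/\eta^2)$ episodes. W.h.p.\ all players finish in the same episode, and player $i$ outputs a joint policy $\hat\pi$ with $v(\hat\pi)\ge v^*-108\eta$.
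\end{lemma}

Lemmas~\ref{lem:link}--\ref{lem:propose} and their proofs also apply to a smaller instance in which some players have only one action. In that case $Z$ denotes the number of triples of the smaller instance, while $M$, $J$ and $\iota$ keep their original values.

\subsection{Algorithm: \texttt{mCommit}}

Different players may hold incompatible proposals, so they commit one at a time. The subroutine \texttt{mCommit}$(\eta)$ has stages $i=1,\dots,M$.

In stage $i$, players $1,\dots,i-1$ play the components they have already frozen. Given the past, this defines a smaller instance of our model, in which those players have one action each. They still observe states and rewards and follow all common computations. The team runs \texttt{mPropose}$(i,\eta_i)$ on this instance, with $\eta_i=(3/4)^{i-1}\eta$. Player $i$ then freezes its own component of its proposal. The output is the joint policy formed by the $M$ frozen components.

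\begin{lemma}[Commitment]\label{lem:commit}
For $0<\eta\le1/4$, \texttt{mCommit}$(\eta)$ uses $O(M^2Z\iota^3/\eta^2)$ episodes. W.h.p.\ its output $\pi$ satisfies $v(\pi)\ge v^*-432\eta$.
\end{lemma}

\begin{proof}
Let $w_i$ be the optimal mean return score in the instance of stage $i$. Thus $w_1=v^*$, and we put $w_{M+1}=v(\pi)$. The proposal of player $i$ remains available after that player freezes its component. Hence $w_{i+1}\ge w_i-108\eta_i$ by Lemma~\ref{lem:propose}, and $\sum_i\eta_i\le4\eta$.

Stage $i$ has at most $2^{1-i}Z$ triples, so it uses $O((8/9)^{i-1}M^2Z\iota^3/\eta^2)$ episodes. These costs form a geometric series.
\end{proof}

\begin{remark}
Simultaneous greedy commitment can fail however accurate the estimates are. Take $S=H=1$ and two players with two actions each. Let the independent rewards be uniform on $[1/2,1]$ when the actions match, and $0$ otherwise. After equal sampling of the four joint actions, each player prefers each matching action with probability $1/2$, independently of the other player. With probability $1/2$ they then commit to a mismatch and suffer linear regret. The agreement step in the proof sketch for Problem~C in \cite{xu2026} thus fails under ties. We use no result from that paper.
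\end{remark}

\subsection{Algorithm: \texttt{mSignal}}

The full protocol searches for a nearly best and a nearly worst policy at increasing accuracy, until it finds a link between them. This takes longer when the range $\rho$ is small, but then every episode has small regret.

\begin{algorithm}[t]
\caption{\texttt{mSignal}}\label{alg:main}
\begin{algorithmic}[1]
\FOR{rounds $\eta=1/4,1/8,1/16,\dots$}
\STATE Let $\pi^+$ be the output of \texttt{mCommit}$(\eta)$.
\STATE Let $\pi^-$ be the output of \texttt{mCommit}$(\eta)$ when each reward $R^i$ is replaced by $1-R^i$.
\STATE Run \texttt{mLink}$(\pi^-,\pi^+,\eta/M)$ on the return score. Leave the loop if it returns a link.
\ENDFOR
\STATE Using this link, run \texttt{mOVI} on the return score until play ends.
\end{algorithmic}
\end{algorithm}

\section{Auxiliary Results and Proof of the Theorem}\label{sec:aux}

Lemmas~\ref{lem:ovi} and~\ref{lem:propose} rest on the two lemmas below. All four are proved in the Appendix.

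\subsection{Concentration}

\begin{lemma}[Concentration]\label{lem:conc}
Let $X_1,\dots,X_n\in[0,1]$ be i.i.d.\ with mean $\mu$ and variance $\sigma^2$. Let $\hat\mu$ be their average and $\hat\sigma^2=n^{-1}\sum_j(X_j-\hat\mu)^2$. Each of the following holds with probability at least $1-3e^{-\iota}$.
\begin{enumerate}
\item[(a)] $|\hat\mu-\mu|\le\lambda\sigma^2+\iota/(\lambda n)$, for a fixed $\lambda\in(0,1]$.
\item[(b)] $|\sqrt{\hat\mu}-\sqrt\mu|\le2\sqrt{\iota/n}$.
\item[(c)] $\mu\le\hat\mu+\lambda\hat\sigma^2+2\iota/(\lambda n)$ for all $\lambda\in(0,1/4]$.
\item[(d)] If instead $X_j\in[0,b]$ is an adapted sequence with conditional means $\mu_j$, then $\sum_j X_j\le2\sum_j\mu_j+b\iota$ and $\sum_j\mu_j\le2\sum_j X_j+2b\iota$.
\end{enumerate}
\end{lemma}

\subsection{Absorbing the Variance}

A small quadratic change of scale removes the variance terms from a Bellman inequality. For $0<\theta\le1/4$ define
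\begin{align*}
\psi_\theta(y)&=(1-2\theta)y+\theta y^2,\\
\chi_\theta(y)&=(1+4\theta)y-2\theta y^2.
\end{align*}
For $y\in[0,1]$ we have
\begin{equation}\label{eq:sandwich}
(1-2\theta)y\le\psi_\theta(y)\le y\le\chi_\theta(y)\le(1+4\theta)y.
\end{equation}

\begin{lemma}[Variance absorption]\label{lem:absorb}
Let $F$ be a random variable with values in $[0,1]$. Let $y,\gamma\in[0,1]$ and $g,\beta\ge0$.
\begin{enumerate}
\item[(a)] If $y\le g+\gamma(\E F+\theta\Var F)+\beta$, then $\psi_\theta(y)\le g+\gamma\E\psi_\theta(F)+\beta$.
\item[(b)] If $y\ge g+\E F-\theta\Var F-\beta$, then $\chi_\theta(y)\ge g+\E\chi_\theta(F)-2\beta$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The protocol uses no randomization. Its computations are averages, comparisons and backward recursions over the $Z$ triples, and $G_z$ has a closed form. This gives the claim on running time. We now work on the event, of probability at least $1-p$, on which all w.h.p.\ claims hold.

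Suppose that round $\eta$ ends in \textsc{fail}. Lemma~\ref{lem:link} gives
\[
v(\pi^+)-v(\pi^-)\le2\big|\sqrt{v(\pi^+)}-\sqrt{v(\pi^-)}\big|\le4\eta.
\]
Lemma~\ref{lem:commit}, applied to $R^i$ and to $1-R^i$, then gives $\rho/H\le868\eta$. A round other than the first is started only if the round $2\eta$ failed. So every round that is started has $\eta\ge\rho/(1736H)$. This also holds for the first round, since $\rho\le H$.

Round $\eta$ uses $O(M^2Z\iota^3/\eta^2)$ episodes, and these costs grow geometrically. If a link is found in round $\eta$, the final run of \texttt{mOVI} spends at most $2ZJ^2m(\eta/M)$ episodes sending bits, which is of the same order. Hence all but
\begin{equation}\label{eq:overhead}
O(M^2H^2Z\iota^3/\rho^2)
\end{equation}
episodes are learning episodes of the final run.

If $V^*-V^\pi>\epsilon$, then $\sqrt{v^*}-\sqrt{v(\pi)}>\epsilon/(2H)$. By Lemma~\ref{lem:ovi}, this happens in at most
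\begin{equation}\label{eq:final}
4C_1H^2Z\iota^3/\epsilon^2
\end{equation}
learning episodes of the final run. For $\epsilon<\rho$, adding \eqref{eq:overhead} and \eqref{eq:final} gives $\mathcal N_\epsilon\le B/\epsilon^2$ with $B=O(M^2H^3SA\iota^3)$. For $\epsilon\ge\rho$ we have $\mathcal N_\epsilon=0$. This proves \eqref{eq:mistakes}.

Next,
\[
R_T=\int_0^\infty\mathcal N_\epsilon\,d\epsilon\le\int_0^\infty\min\Big\{K,\frac B{\epsilon^2}\Big\}d\epsilon=2\sqrt{BK},
\]
which is \eqref{eq:minimax}. Since $\mathcal N_\epsilon=\mathcal N_{\Delta/2}$ for $\epsilon\le\Delta/2$, the first integral is also at most $4B/\Delta$. This is \eqref{eq:gap}. For \eqref{eq:additive}, integrate only \eqref{eq:final} in this way, and charge $\rho$ to each episode counted in \eqref{eq:overhead}.
\end{proof}

\section{Comparison of Approaches}\label{sec:compare}

\begin{table}[t]
\centering
\caption{Worst-case regret, omitting logarithmic factors}\label{tab:rates}
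\begin{tabular}{lll}
\toprule
Setting & Source & Regret\\
\midrule
Problems A, B & \cite{xu2026} & $\sqrt{H^4SAT}$\\
Problem C & stated in \cite{xu2026} & $H(SA)^{1/3}T^{2/3}$\\
Single agent & \cite{zhang2024} & $\sqrt{H^2SAT}$\\
Problems A, B, C & Theorem~\ref{thm:main} & $\sqrt{H^2SAT}$\\
Lower bound & \cite{domingues2021} & $\sqrt{H^2SAT}$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:rates} lists the rates. For Problem~A the optimal rate already follows from known results, because all players can run the same deterministic copy of the algorithm of \cite{zhang2024}. Problem~B supplies a noiseless channel through the visible actions. The substance of Theorem~\ref{thm:main} lies in Problem~C, where the channel has to be learned. Together with Remark~\ref{rem:lower}, the theorem shows that the three problems have the same minimax regret up to logarithmic factors.

\section{Discussion}

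\subsection{Dependence on the Number of Players}

The factor $M$ comes only from \texttt{mLink}, which divides a difference of scores among $M$ unilateral changes. By \eqref{eq:additive}, it affects the cost of coordination but not the regret of the final learning episodes. The dependence on $A$, which is exponential in $M$, is necessary by Remark~\ref{rem:lower}.

\subsection{Scope of the Bounds}

An i.i.d.\ initial state can be handled by adding a dummy first step, with values averaged over the initial law. Adversarially chosen initial states, which \cite{jin2018} allows, are not covered, because a link is tied to the law of the initial state. The protocol is model-based, so it needs more memory than Q-learning. We have not optimized constants or logarithms.

\section{Related Work}\label{sec:related}

\paragraph{Multi-Player Bandits}
The asymmetry models and lexicographic coordination come from \cite{chang2021}. The nearly logarithmic bound given there for full asymmetry has a constant that depends on the smallest gap. Visible actions are treated in \cite{chang2023}, and shared random rounding is used for agreement in \cite{parada2026}. In collision models, signalling through rewards is an established technique \cite{boursier2019,huang2022,pacchiano2021,gan2026}, and it can sometimes be avoided \cite{bubeck2020}. The idea of speaking only once a reward difference is known to be detectable appears in \cite{huang2022,pacchiano2021}. There the collision rule says how one player affects another. Here this must be discovered.

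\paragraph{Episodic MDPs}
Lemma~\ref{lem:ovi} is a variant of the result of Zhang, Chen, Lee and Du \cite{zhang2024}, and its proof uses their union bound over doubling profiles. Monotone bonuses come from \cite{zhang2021}, and Lemma~\ref{lem:absorb} is close to the treatment of variance by Lee and Oh \cite{lee2025}. Counting mistakes at all scales follows \cite{dann2017}, although our bound, unlike a uniform-PAC bound, depends on $\log K$. For one agent and large $K$, the logarithmic factors in the expected regret were recently removed \cite{zamir2026}.

\paragraph{Exploration Without Rewards}
A reward-agnostic exploration algorithm could replace \texttt{mPropose}, but the bounds of \cite{li2024,ridel2026} are optimal only for sufficiently small accuracy parameters. The dichotomy of Lemma~\ref{lem:propose} avoids this restriction. The novelty score combines the escape probability of \cite{kearns2002} with the $1/n$ bonuses of \cite{menard2021}. The survey and the plug-in planner adapt \texttt{mEXC-Bellman} from \cite{xu2026}.

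\paragraph{Cooperative Reinforcement Learning}
Kao, Wei and Subramanian \cite{kao2022} obtain $\sqrt T$ regret when a follower sees the leader's action before moving. Treating agents one at a time, as \texttt{mCommit} does, is familiar from multi-agent planning \cite{bertsekas2021}.

\section{Conclusion}

Players who share neither actions nor rewards can attain the centralized minimax regret $\tilde O(\sqrt{H^2SAT})$ for every $T$, with a deterministic protocol that also has polylogarithmic regret on each fixed MDP. We leave open whether the same rate holds for adversarial initial states, and whether the factor $M$ and the other logarithms can be removed.

\appendices

\section{Proof of Lemma~\ref{lem:conc} (Concentration)}

\begin{proof}
\textbf{(a)} Since $e^y\le1+y+y^2$ for $y\le1$, we have $\E e^{\pm\lambda(X_j-\mu)}\le e^{\lambda^2\sigma^2}$. Multiply over $j$ and apply Markov's inequality.

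\textbf{(b)} Put $s=\sqrt{\iota/n}$ and note that $\sigma^2\le\mu$. If $\mu\ge s^2$, part (a) with $\lambda=s/\sqrt\mu$ gives $|\hat\mu-\mu|\le2s\sqrt\mu$. Divide by $\sqrt{\hat\mu}+\sqrt\mu$. If $\mu<s^2$, part (a) with $\lambda=1$ gives $\hat\mu\le3s^2$, so both square roots lie in $[0,2s]$.

\textbf{(c)} The empirical Bernstein inequality \cite[Theorem~1]{audibert2009} states that $|\hat\mu-\mu|\le\sqrt{2\hat\sigma^2\iota/n}+3\iota/n$ with probability at least $1-3e^{-\iota}$. For $\lambda\le1/4$, the first term is at most $\lambda\hat\sigma^2+\iota/(2\lambda n)$ and the second is at most $\iota/(\lambda n)$.

\textbf{(d)} Rescale so that $b=1$. By convexity, the conditional means of $e^{X_j}$ and $e^{-X_j}$ are at most $e^{2\mu_j}$ and $e^{-\mu_j/2}$. So $\exp\sum_j(X_j-2\mu_j)$ and $\exp\sum_j(\mu_j/2-X_j)$ have expectation at most $1$. Apply Markov's inequality.
\end{proof}

\section{Proof of Lemma~\ref{lem:absorb} (Variance Absorption)}

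\begin{proof}
\textbf{(a)} On $[0,1]$ the function $\psi_\theta$ is convex, vanishes at $0$, and has derivative in $[0,1]$. Therefore
\begin{align*}
\psi_\theta(y)&\le\psi_\theta(\gamma\E F)+(y-\gamma\E F)_+\\
&\le\gamma\psi_\theta(\E F)+g+\gamma\theta\Var F+\beta.
\end{align*}
Now use $\E\psi_\theta(F)=\psi_\theta(\E F)+\theta\Var F$.

\textbf{(b)} On $[0,1]$ the derivative of $\chi_\theta$ lies in $[1,2]$. So for some $t\in[1,2]$,
\[
\chi_\theta(y)-\chi_\theta(\E F)=t(y-\E F)\ge g-2\theta\Var F-2\beta.
\]
Now use $\E\chi_\theta(F)=\chi_\theta(\E F)-2\theta\Var F$.
\end{proof}

\section{Proof of Lemma~\ref{lem:ovi} (Learning)}\label{app:ovi}

\begin{proof}
Each rounded count changes at most $J$ times, and the policy changes only when a rounded count does. This gives the bounds on policies and bits.

W.h.p.\ every bit is read correctly. It therefore suffices to analyze $K$ learning episodes with error-free messages. Give each triple $z$ an independent \emph{tape} of i.i.d.\ outcomes $(x',R^1,\dots,R^M)$, and let the $j$-th visit to $z$ in a learning episode read entry $j$. This does not change the law of the process. In this proof $k$ indexes learning episodes, and a superscript $k$ denotes the value of a quantity at the start of episode $k$.

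\emph{Step 1: optimism.}
For the return score, apply Lemma~\ref{lem:conc}(b) to the speaker's rewards, for each $z$ and each power of two $n\le K$. Rounding adds at most $n^{-1/2}$ to the square root of the average. So w.h.p.\ the bracket in \eqref{eq:gbar} lies between $\sqrt{r_z}$ and $\sqrt{r_z}+5\sqrt{\iota/n_z}$. Whenever $n_z\ge1$, it follows that for all $\lambda\in(0,1]$,
\begin{equation}\label{eq:gerr}
g_z\le\bar g_z\le(1+\lambda)g_z+\frac{50\iota}{\lambda n_z}.
\end{equation}
For the novelty score \eqref{eq:gerr} is trivial.

Lemma~\ref{lem:conc}(c), applied to the fixed functions $u^*_{h+1}$, shows that w.h.p.\ $G_z(u^*_{h+1})\ge P_zu^*_{h+1}$ for all $z$ and all positive rounded counts. Moreover, $G_z$ is nondecreasing on $[0,1]^{\mathcal S}$. Indeed, for $\lambda\le1/4$ the derivative of $\hat P_zf+\lambda\widehat\Var_z(f)$ with respect to $f(x')$ is
\[
\hat P_z(x')\big(1+2\lambda(f(x')-\hat P_zf)\big)\ge0.
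\]
Backward induction on $h$ now gives $u_h^*\le W_h^k\le1$ for all $h$ and $k$.

\emph{Step 2: total estimation error.}
Fix $\lambda\in(0,1/16]$. For a triple $z$ at step $h$ with $n=n_z^k\ge1$, let $f=W^k_{h+1}$. Let $D_j=f(x'_j)-P_zf$, where $x'_j$ is the $j$-th successor on the tape of $z$. Define
\begin{align*}
\xi_z^k&=\frac1n\sum_{j=1}^n(D_j+\lambda D_j^2)-3\lambda\Var_z(f),\\
X_z&=\max\big(\{0\}\cup\{\lambda n_z^k\xi_z^k:k\le K,\ n_z^k\ge1\}\big).
\end{align*}
We claim that with probability at least $1-e^{-\iota}$,
\begin{equation}\label{eq:budget}
\sum_zX_z\le4Z\iota^2.
\end{equation}

A \emph{transcript} lists, for each $z$ and each power of two $n\le K$, the episode in which $N_z$ reaches $n$ (or ``never'') and the integer sent at that time (or $0$). There are at most $(K+1)^{2ZJ}$ possible transcripts.

Fix one of them. It determines all $n_z^k$ and $\bar g_z^k$. Using these numbers, define $W^k$, $\xi_z^k$ and $X_z$ as functions of the tapes, whether or not this transcript occurs. Then $W^k_{h+1}$ takes values in $[0,1]$ and depends only on the tapes of steps after $h$.

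Condition on those later tapes. The $D_j$ are then i.i.d.\ and centered, with $|D_j|\le1$ and variance $\sigma^2=\Var_z(f)$. From $e^y\le1+y+y^2$ for $y\le1$ we get
\[
\E e^{\lambda(D_j+\lambda D_j^2)}\le1+\lambda^2\sigma^2+\lambda^2(1+\lambda)^2\sigma^2\le e^{3\lambda^2\sigma^2}.
\]
So $\exp(\lambda n_z^k\xi_z^k)$ has conditional mean at most $1$, and $e^{X_z}$ has conditional mean at most $K+1$. Under the same conditioning, the variables $X_z$ of step $h$ are independent, and those of later steps are constant. Integrating out the steps in the order $1,\dots,H$ gives $\E\exp\sum_zX_z\le(K+1)^Z$.

By Markov's inequality and a union bound, with probability at least $1-e^{-\iota}$ every transcript satisfies
\[
\sum_zX_z\le(2J+1)Z\log(K+1)+\iota\le4Z\iota^2.
\]
This includes the transcript that actually occurs, which proves \eqref{eq:budget}.

\emph{Step 3: one episode.}
Put $\beta_z^k=1$ if $n_z^k=0$, and otherwise
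\[
\beta_z^k=\min\Big\{1,\ (\xi_z^k)_++\frac{52\iota}{\lambda n_z^k}\Big\}.
\]
This number is determined by the history before episode $k$. Let $z$ be the triple that $\pi_k$ chooses at $(h,x)$, and let $f=W^k_{h+1}$. Suppose that $\beta_z^k<1$. The definition of $G_z$, the inequality $\widehat\Var_z(f)\le\hat P_z(f-P_zf)^2$ and \eqref{eq:gerr} give
\begin{align*}
W_h^k(x)\le{}&(1+\lambda)g_z+\beta_z^k\\
&+\gamma_h(x)\big(P_zf+3\lambda\Var_z(f)\big).
\end{align*}
With $\psi=\psi_{3\lambda}$, Lemma~\ref{lem:absorb}(a) yields
\[
\psi(W_h^k(x))\le(1+\lambda)g_z+\gamma_h(x)P_z\psi(W^k_{h+1})+\beta_z^k.
\]
The last inequality also holds if $\beta_z^k=1$, since $0\le\psi\le1$.

Let $z_h^k$ be the triple visited at step $h$ of episode $k$. Let $\mathcal E_k$ be the conditional mean of $\sum_h\beta^k_{z_h^k}$ given the history before that episode. Unrolling the last inequality, with \eqref{eq:bellman} and $\gamma_h\le1$, gives
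\[
\psi(W_1^k(x_1))\le(1+\lambda)u(\pi_k)+\mathcal E_k.
\]
By Step~1 and \eqref{eq:sandwich}, the left side is at least $(1-6\lambda)u^*$. Hence
\begin{equation}\label{eq:episode}
u^*-u(\pi_k)\le7\lambda u^*+\mathcal E_k.
\end{equation}

\emph{Step 4: summation.}
A triple is visited at most once while $n_z=0$, and at most $n$ times while $n_z=n\ge1$. By \eqref{eq:budget},
\[
\sum_{k,h}\beta^k_{z_h^k}\le\sum_z\Big(1+\frac{J(X_z+52\iota)}\lambda\Big)\le\frac{57Z\iota^3}\lambda.
\]
Lemma~\ref{lem:conc}(d) with $b=H\le Z$ then gives, w.h.p.,
\begin{equation}\label{eq:sumE}
\sum_k\mathcal E_k\le116Z\iota^3/\lambda.
\end{equation}
By a union bound, \eqref{eq:episode} and \eqref{eq:sumE} hold for all $\lambda=2^{-j}$ in $[1/(32\sqrt K),1/16]$, each with its own sequence $\mathcal E_k\ge0$.

The claim of the lemma is trivial unless $K^{-1/2}\le\eta<\sqrt{u^*}$. In that range, choose one of these $\lambda$ with $\eta/32<\lambda\sqrt{u^*}\le\eta/16$. If $\sqrt{u^*}-\sqrt{u(\pi_k)}>\eta$, then $u^*-u(\pi_k)>\eta\sqrt{u^*}$. By \eqref{eq:episode}, this forces $\mathcal E_k>\eta\sqrt{u^*}/2$. By \eqref{eq:sumE}, the number of such episodes is at most
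\[
\frac{232Z\iota^3}{\lambda\eta\sqrt{u^*}}\le\frac{7424Z\iota^3}{\eta^2}<\frac{C_1Z\iota^3}{\eta^2}.
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:propose} (Coverage or a Link)}

\begin{proof}
\emph{Step 1: agreement and length.}
Lines 1--5 of Algorithm~\ref{alg:propose} use only the observed states and commonly known policies. All players therefore compute the same $q$, $\pi^{\rm lo}$ and $\pi^{\rm hi}$. By Lemma~\ref{lem:link}, w.h.p.\ they take the same branch. In the first branch all bits are read correctly w.h.p., so in either branch the players finish together.

The survey, like \texttt{mOVI}, uses at most $ZJ+1$ distinct policies. The total number of episodes is
\[
O\big(K'+ZJ\,m(\eta)+(M+ZJ^2)\,m(\eta/M)\big).
\]
Since $M,J\le\iota$, this is $O(M^2Z\iota^3/\eta^2)$.

\emph{Step 2: the case of a link.}
By Lemma~\ref{lem:ovi} and the choice of $K'$, some policy $\pi$ of the learning episodes in line~8 has $\sqrt{v(\pi)}\ge\sqrt{v^*}-\eta$. The records in line~9 are accurate to $\eta/8$, so $\sqrt{v(\hat\pi)}\ge\sqrt{v^*}-5\eta/4$. Thus $v^*-v(\hat\pi)\le5\eta/2$. From now on suppose that \texttt{mLink} returned \textsc{fail}.

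\emph{Step 3: failure implies coverage.}
Let $N_z$ be the number of survey visits to $z=(h,x,\bm a)$, and write $q_z=q_h(x)$. Just before the last visit to $z$, if there was one, its rounded count was the least at $(h,x)$. That rounded count was therefore at most $n_h(x)$. It follows that
\[
n_h(x)\le N_z\le\max\{1,2n_h(x)\},\qquad q_zN_z\le8\iota.
\]
Let $\pi_1,\dots,\pi_{K'}$ be the survey policies. Let $\mu_z$ be the sum over $k$ of the probability that $\pi_k$ visits $z$. By Lemma~\ref{lem:conc}(d), w.h.p.\ for all $z$,
\begin{equation}\label{eq:counts}
N_z\le2\mu_z+\iota,\qquad\mu_z\le2N_z+2\iota.
\end{equation}
The novelty score is at most $\sum_hq_h(x_h)$. On the event \eqref{eq:counts} we therefore have
\[
\sum_{k=1}^{K'}U(\pi_k)\le\sum_zq_z\mu_z\le18Z\iota\le K'\eta^2.
\]
This step needs no independence between $q$ and the survey.

So some survey policy has $\sqrt U\le\eta$. By Lemma~\ref{lem:ovi}, some policy used in line~4 has $\sqrt U\ge\sqrt{U^*}-\eta$. The records in line~5 are accurate to $\eta/8$, and hence
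\[
\sqrt{U(\pi^{\rm lo})}\le\frac{5\eta}4,\qquad\sqrt{U(\pi^{\rm hi})}\ge\sqrt{U^*}-\frac{5\eta}4.
\]
By Lemma~\ref{lem:link}, the two left sides differ by at most $2\eta$. We conclude that
\begin{equation}\label{eq:coverage}
U^*\le25\eta^2.
\end{equation}

\emph{Step 4: the replay.}
Condition on everything before the replay. Consider a triple $z=(h,x,\bm a)$ with $q_z<1$, so that $N_z\ge n_h(x)>4\iota$. By \eqref{eq:counts}, its expected number of replay visits is $8\mu_z\ge3N_z$. By Lemma~\ref{lem:conc}(d), w.h.p.\ it receives at least $(3N_z-2\iota)/2\ge n_h(x)$ visits. So player $i$ has all the samples it needs.

Represent the replay by fresh tapes as in Appendix~\ref{app:ovi}. Define \eqref{eq:plugin} from the first $n_h(x)$ entries of each tape, whether or not they are read. The numbers $n_h(x)$ are now fixed, so $\hat W_{h+1}$ is independent of the tapes of step $h$. It takes values in $[0,1]$.

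Apply Lemma~\ref{lem:conc}(a) with $\lambda=\eta$ to the rewards, whose variance is at most $r_z$. Apply it separately to the values of $\hat W_{h+1}$ at the successors. Since $2\iota/n_h(x)=q_z/2$, w.h.p.\ every $z$ with $q_z<1$ satisfies
\begin{multline}\label{eq:residual}
|\hat Q_z-g_z-P_z\hat W_{h+1}|\\
\le\eta g_z+\eta\Var_z(\hat W_{h+1})+\frac{q_z}{2\eta},
\end{multline}
where $g_z=r_z/H$.

\emph{Step 5: planning.}
Let $v_h^\pi$ and $v_h^*$ be the value functions of the return score, and let $\pi^*$ be optimal at every step and state. Define
\begin{align*}
F_h^+&=\psi_\eta(\hat W_h)-(1+\eta)v_h^{\hat\pi},\\
F_h^-&=(1-\eta)v_h^*-\chi_\eta(\hat W_h).
\end{align*}
Both functions are at most $1$, and both vanish for $h=H+1$. At $(h,x)$, let $z^+$ be the triple chosen by $\hat\pi$ and $z^-$ the triple chosen by $\pi^*$. Write $q=q_h(x)$.

If $q<1$, then $\hat W_h(x)=\hat Q_{z^+}\ge\hat Q_{z^-}$. Combine \eqref{eq:residual} with Lemma~\ref{lem:absorb}(a) at $z^+$, and with Lemma~\ref{lem:absorb}(b) at $z^-$. This gives
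\[
F_h^\pm(x)\le P_{z^\pm}F^\pm_{h+1}+q/\eta.
\]
Since $P_{z^\pm}F^\pm_{h+1}\le1$, it follows that
\[
F_h^\pm(x)\le\frac{2q}\eta+(1-q)P_{z^\pm}F^\pm_{h+1}.
\]
The last inequality also holds when $q=1$. Up to the factor $2/\eta$, it is the recursion \eqref{eq:bellman} for the novelty score. Backward induction and \eqref{eq:coverage} give
\[
F_1^\pm(x_1)\le2U^*/\eta\le50\eta.
\]
Add these two bounds, and use $\chi_\eta-\psi_\eta\le6\eta$ from \eqref{eq:sandwich}. We obtain
\[
(1-\eta)v^*-(1+\eta)v(\hat\pi)\le106\eta,
\]
and therefore $v^*-v(\hat\pi)\le108\eta$.
\end{proof}

\end{document}
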